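\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\s}{\mathsf s}
\newcommand{\Mc}{M_{\mathrm{coll}}}
\newcommand{\Mp}{M_{\mathrm{Pauli}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{Probe Locality in Quantum Symmetry Discovery:\\
The Optimal Inverse-Gap Coefficient and Thresholds at $\sqrt n$ and $n/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observable-level symmetry discovery decides whether a candidate transformation changes the measured expectations of a quantum state. Its copy cost is inversely proportional to the gap $\gamma$ in mean squared discrepancy, with a known coefficient that grows exponentially in the probe weight. We find the optimal coefficient when the probes are all Pauli strings of weight exactly $k$ on $n$ qubits and the candidates are composed of on-site unitaries and site permutations. For collective measurements and $k\le n/5$, it is $\Theta(3^{-k}\sqrt{\E5^J})$, where $J$ is the overlap of two random $k$-sets of sites. For larger $k$ the formula holds within a factor $O(n^{3/2})$. Let $\Gamma=3^k\gamma\le10^{-3}$ be the normalized gap. For $k=O(\sqrt n)$, random Pauli measurements need only $O(1/\Gamma)$ copies, and no measurement does better. For $k\le n/6$, the logarithm of the optimal cost with Pauli measurements is $\Theta(L+(k^2/n)^{1/3}L^{2/3})$, where $L=\log(1/\Gamma)$. At fixed $\Gamma$, the collective cost is bounded exactly when $k=O(\sqrt n)$. It is polynomial when $k/n$ stays bounded below $1/2$, superpolynomial for $k\ge n/2$, and exponential when $k/n$ stays bounded above $1/2$. The collective lower bounds hide a symmetry violation by mixing a state with its time reversal.
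\end{abstract}

\section{Introduction}

An experiment supports a symmetry only to the extent that its probes would have detected a violation. Chen \cite{Chen} made this quantitative by scoring a candidate $g$ with the mean squared change $D_{\mathcal O}(g;\rho)$ of $m$ probe expectations. If each element of a dictionary $\mathcal S_0$ has score zero or at least $\gamma$, then $O(R^2\gamma^{-1}\log(m|\mathcal S_0|/\delta))$ classical-shadow snapshots of size at most $R$ identify the zeros with probability $1-\delta$. That work proves the inverse gap necessary and leaves the dependence on probe locality undetermined. For weight-$k$ Pauli probes its coefficient $R^2$ is of order $9^k$. Estimating the probes individually by medians of means reduces this to $3^k$ \cite{HKP}.

We determine how far the coefficient can be reduced for the complete family of weight-$k$ strings on $n$ qubits, with candidates composed of on-site unitaries and site permutations. This is the family proposed in \cite{Chen} for permutation and lattice symmetries. Its natural gap is $\Gamma=3^k\gamma$, because the mean squared probe expectation of a pure product state is $3^{-k}$. We take $\Gamma\le10^{-3}$ throughout. In these units the two bounds above are $27^k/\Gamma$ and $9^k/\Gamma$, up to logarithms.

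Our main result replaces both exponentials by a birthday quantity. Let $\Mc$ be the number of copies needed to test one candidate with arbitrary measurements and constant error. Let $J$ be the size of the intersection of two independent uniform $k$-subsets of the sites. For $k\le n/5$,
\begin{equation}
\sup_{\Gamma}\ \Gamma\,\Mc=\Theta\bigl(\sqrt{\E\,5^J}\bigr),
\qquad 5^{k^2/2n}\le\sqrt{\E\,5^J}\le e^{2k^2/n}.
\label{eq:main}
\end{equation}
For larger $k$, the two sides of the first relation agree within a factor $O(n^{3/2})$. Random Pauli measurements satisfy the upper bound with $27$ in place of $5$. They are therefore optimal for $k=O(\sqrt n)$, where the cost is $\Theta(1/\Gamma)$ whatever the weight. This is less, by a factor of order $3^k$, than the cost of estimating even one probe to accuracy $\sqrt\gamma$.

The matching lower bound rests on the difference between an invisible transformation and a symmetry of the state. Time reversal multiplies every weight-$k$ expectation by $(-1)^k$. In a mixture of a state and its time reversal, two large violations can therefore cancel on all probes. Whether they cancel or add depends on a relation between a vector and its complex conjugate, and collective measurements cannot see that relation until a collision occurs among the copies.

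Beyond $k\asymp\sqrt n$ the measurement models separate. With $L=\log(1/\Gamma)$ and $k\le n/6$, the optimal cost for single-qubit Pauli measurements, adaptive or not, is $\exp\Theta(L+(k^2/n)^{1/3}L^{2/3})$. For $k=\lfloor\alpha n\rfloor$ with fixed $\alpha\in(0,1/2)$, fixed $\Gamma$ and large $n$, the collective cost is $n^{\Theta_\alpha(L)}$. Global Clifford shadows attain this order for all candidates at once. At $k=n/2$ the fixed-gap cost becomes superpolynomial for every measurement.

\subsection*{Related work}

The closest result is the recovery theorem of \cite{Chen}, whose statistic we reuse. Two-copy Pauli shadow tomography \cite{KGKB,CGY} estimates all probes and gives $O(\gamma^{-2}\log m)$, which is again $9^k$ at fixed $\Gamma$ up to logarithms. Optimal bounds for the abelian state hidden subgroup problem \cite{LCEB} concern symmetry of the full state. Our variance decomposition follows quadratic tests for classical means \cite{CQ} and for the Hilbert--Schmidt distance \cite{BOW}. Worst-case moments of full-state Pauli-shadow overlaps are computed in \cite{HWX}.

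The discrepancy is a sector length \cite{WG} of a difference of states. Miller et al.\ \cite{Miller} relate sector lengths to singlet counts and time reversal, and show that the conversion can amplify sampling errors exponentially. We work in their two-copy picture. The scale $3^{-k}$ is the commutation index of local Pauli strings on large systems \cite{ACKK}, and $k\asymp\sqrt n$ also marks a transition in the spectra of random spin Hamiltonians \cite{ES}. The difficulty of accessing conjugate states is a known source of lower bounds \cite{KWM,HBK}.

The exponent $1/3$ and the complex-analytic method behind it come from noisy population recovery \cite{DOS,PSW}, which was applied to Pauli channels in \cite{FO}. An auxiliary inequality in Section~\ref{sec:half} concerns the two-copy quantity behind the product test \cite{HM,SW,BJW}. Its site-by-site induction is in the spirit of \cite{SW}, and its use is related to product-state covers \cite{Bakshi}.

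\section{Setting and two-copy form of the discrepancy}

Let $1\le k\le n$, $p=k/n$ and $\kappa=k^2/n$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences, and a subscript records dependence on a parameter.

\subsection{Complete probes and measurement models}

Write $\sigma_1,\sigma_2,\sigma_3$ for the Pauli matrices and $|P|$ for the weight of a Pauli string. Define the seminorm
\begin{equation}
\|A\|_{(k)}^2=\binom nk^{-1}\sum_{|P|=k}|\Tr PA|^2 .
\end{equation}
For product states with Bloch vectors $r_i$ and $r_i'$, the associated inner product is the average of $\prod_{i\in B}r_i\cdot r_i'$ over $k$-sets $B$. In particular, pure product states have seminorm one.

Let $G_n$ be the group generated by on-site unitaries and site permutations, and write $gA=U_gAU_g^\dagger$. It acts on the span of the weight-$k$ strings by real orthogonal matrices. When $\mathcal O$ is the set of these strings, the discrepancy of \cite{Chen} is $3^{-k}$ times
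\begin{equation}
\Delta(g;\rho):=\|\rho-g\rho\|_{(k)}^2 .
\end{equation}

\begin{definition}[Copy complexity]
Let $0<\Gamma\le10^{-3}$ and $L=\log(1/\Gamma)$. The number $\Mc=\Mc(n,k,\Gamma)$ is the least $M$ such that, for every $g\in G_n$, some measurement on $\rho^{\otimes M}$ distinguishes $\Delta(g;\rho)=0$ from $\Delta(g;\rho)\ge\Gamma$ with error at most $1/3$ for every state $\rho$. The number $\Mp\ge\Mc$ is defined in the same way, except that each qubit may only be measured once, along one of the three Pauli axes. The axes and the order may be chosen adaptively.
\end{definition}

All lower bounds below use the single candidate $g_0$ with $U_{g_0}=\sigma_3^{\otimes n}$. Up to a local change of basis, this is the Ising spin flip.

A \emph{Pauli snapshot} measures every qubit along an independent uniform axis and returns $\widehat\rho=\bigotimes_i\frac12(I+3u_i\cdot\sigma)$, where $u_i\in\{\pm e_1,\pm e_2,\pm e_3\}$ records the axis and outcome. It is unbiased for $\rho$ \cite{HKP}. \emph{Time reversal} is the map $\widetilde A=\sigma_2^{\otimes n}A^{\mathsf T}\sigma_2^{\otimes n}$. It sends states to states, commutes with $G_n$, and satisfies
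\begin{equation}
\Tr P\widetilde A=(-1)^{|P|}\Tr PA .
\label{eq:tr}
\end{equation}

\subsection{Fourier inversion in the weight}

On two copies of a qubit, $W=\sum_a\sigma_a\otimes\sigma_a$ equals $1$ on the triplet space and $-3$ on the singlet. On two copies of the system, let $\s=\sum_i(1-W_i)/4$ count the singlets. For scalars $x,y$,
\begin{equation}
\sum_Px^{n-|P|}y^{|P|}P\otimes P=\prod_i(x+yW_i)=(x+y)^{n-\s}(x-3y)^{\s}.
\label{eq:gen}
\end{equation}

\begin{lemma}[Two-copy representation]\label{lem:fourier}
\leavevmode
\begin{enumerate}
\item[(a)] Let $p\le\alpha<1/2$ and $z=1-2p(1-2\alpha)$. For all operators $E,F$,
\[
\|EF^\dagger\|_{(k)}^2\le C_\alpha\Tr\bigl[z^{\s}\,EE^\dagger\otimes FF^\dagger\bigr].
\]
In particular, $\|A\|_{(k)}\le C_\alpha\|A\|_1$ for every $A$.
\item[(b)] Let $p\le1/6$. There is a complex measure $\mu$ of total variation at most $C$, supported where $1-|\zeta|^2\ge2p$ and $|1-\zeta|\le6p$, such that every Hermitian $A$ satisfies
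\[
\Bigl|\,\|A\|_{(k)}^2-\int\Tr\bigl[\zeta^{\s}\,A\otimes(A+(-1)^k\widetilde A)\bigr]\,d\mu(\zeta)\Bigr|\le Ce^{-k/7}\|A\|_1^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a_\theta=1-p+pe^{i\theta}$, $a'_\theta=1-p-3pe^{i\theta}$, $\zeta_\theta=a'_\theta/a_\theta$ and $\beta_w=\binom nwp^w(1-p)^{n-w}$. By \eqref{eq:gen},
\[
\Phi(\theta):=\sum_w\beta_w\|A\|_{(w)}^2e^{iw\theta}=a_\theta^n\Tr[\zeta_\theta^{\s}\,A\otimes A^\dagger].
\]
Stirling's bounds give $\beta_k\ge(8k)^{-1/2}$, and $|a_\theta|^2\le1-p(1-\cos\theta)$ gives $|a_\theta|^n\le e^{-k\theta^2/\pi^2}$ for $|\theta|\le\pi$. Together with a direct expansion, this yields
\begin{equation}
\beta_k^{-1}\int_{-\pi}^\pi|a_\theta|^n\,d\theta\le C,
\qquad
|a_\theta|^2-|a'_\theta|^2=8p\bigl((1-p)\cos\theta-p\bigr).
\label{eq:ab}
\end{equation}

\emph{Part (a).} Define $\theta_0\in(0,\pi/2)$ by $\cos\theta_0=1/(2-2\alpha)$. For $|\theta|\le\theta_0$, \eqref{eq:ab} and $|a_\theta|\le1$ give $1-|\zeta_\theta|^2\ge4p(1-2\alpha)$, so $|\zeta_\theta|\le z$. The function $(1-|\theta|/\theta_0)_+$ has a nonnegative Fourier transform and integral $\theta_0$. Since the coefficients of $\Phi$ are nonnegative, integrating $e^{-ik\theta}\Phi(\theta)$ against it gives Esseen's smoothing bound
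\[
\theta_0\beta_k\|A\|_{(k)}^2\le\int_{-\theta_0}^{\theta_0}|\Phi(\theta)|\,d\theta .
\]
For $A=EF^\dagger$, Cauchy--Schwarz and the symmetry of $\s$ between the copies give
\[
\bigl|\Tr[\zeta^\s A\otimes A^\dagger]\bigr|
=\bigl|\Tr[(F\otimes E)^\dagger\zeta^\s(E\otimes F)]\bigr|
\le\Tr\bigl[|\zeta|^\s EE^\dagger\otimes FF^\dagger\bigr].
\]
The first claim now follows from \eqref{eq:ab}. For the second, the polar decomposition gives $A=EF^\dagger$ with $\Tr EE^\dagger=\Tr FF^\dagger=\|A\|_1$.

\emph{Part (b).} By \eqref{eq:tr}, $\Phi(\theta+\pi)=a_\theta^n\Tr[\zeta_\theta^\s A\otimes\widetilde A]$. Fourier inversion gives
\[
\|A\|_{(k)}^2=\frac1{2\pi\beta_k}\int_{-\pi/2}^{\pi/2}e^{-ik\theta}a_\theta^n\Tr\bigl[\zeta_\theta^\s A\otimes(A+(-1)^k\widetilde A)\bigr]\,d\theta .
\]
For $\pi/3\le|\theta|\le\pi/2$, both $|a_\theta|^2\le1-p/2$ and $|a'_\theta|^2\le1-2p+10p^2$ are at most $1-p/3$. This range contributes at most $C\sqrt k\,e^{-k/6}\|A\|_1^2$. For $|\theta|\le\pi/3$, \eqref{eq:ab} gives $1-|\zeta_\theta|^2\ge2p$, and $|1-\zeta_\theta|=4p/|a_\theta|\le6p$. This range defines $\mu$, whose total variation is bounded by \eqref{eq:ab}.
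\end{proof}

For $k\le\alpha n$, part (a) shows that $\Delta\le C_\alpha$ on all states. A constant $\Gamma$ is thus a constant fraction of the largest possible signal.

\section{The optimal coefficient of the inverse-gap law}

Set $V_b=\E\,b^J$ for $b>1$, with $J$ as in the introduction. Counting common $j$-subsets gives $\E\binom Jj=\binom kj^2/\binom nj\le\kappa^j/j!$. With Jensen's inequality,
\begin{equation}
b^\kappa\le V_b=\sum_j(b-1)^j\binom kj^2\Big/\binom nj\le e^{(b-1)\kappa}.
\label{eq:V}
\end{equation}

\subsection{Recovery from the full second-moment matrix}

\begin{theorem}[Dictionary recovery with complete probes]\label{thm:upper}
Let $\mathcal S_0\subseteq G_n$ be finite, and suppose each of its elements has $\Delta=0$ or $\Delta\ge\Gamma$. If $k\le n/5$, the elements with $\Delta=0$ can be identified with probability at least $1-\delta$ from
\[
C\,\frac{\sqrt{V_b}}{\Gamma}\log\frac{2|\mathcal S_0|}{\delta}
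\]
copies, where $b=27$ for Pauli snapshots and $b=5$ for collective measurements. For arbitrary $k\le n$, the same holds with an extra factor $n^{3/2}$.
\end{theorem}

\begin{proof}
We treat the two models together. Let $\widehat P$ be the random variable $\Tr P\widehat\rho$ in the snapshot model and the operator $P$ in the collective model. Write $\langle\cdot\rangle$ for expectation on one copy. Let $v=\binom nk^{-1/2}(\widehat P)_{|P|=k}$, and let $S_{PQ}=\langle v_Pv_Q\rangle$, a positive semidefinite matrix.

\emph{Variance.} Let $R$ be the orthogonal matrix defined by $U_g^\dagger PU_g=\sum_QR_{PQ}Q$. Put $x=(I-R)v$, $\bar x=\langle x\rangle$ and $\xi=x-\bar x$, so that $|\bar x|^2=\Delta$. On $M\ge2$ copies, measure
\[
T=\frac1{M(M-1)}\sum_{a\ne a'}x^{(a)}\cdot x^{(a')}
=\Delta+\frac2M\sum_a\bar x\cdot\xi^{(a)}+\frac1{M(M-1)}\sum_{a\ne a'}\xi^{(a)}\cdot\xi^{(a')}.
\]
For snapshots, $T$ is $3^k$ times the statistic of \cite{Chen}. In the collective model it is a Hermitian observable. The matrix $\Sigma_{PQ}=\langle\xi_P\xi_Q\rangle$ satisfies $0\preceq\Sigma\preceq(I-R)S(I-R)^{\mathsf T}$, so its Frobenius norm obeys $\|\Sigma\|_{\mathrm F}\le4\|S\|_{\mathrm F}$. A product of the variables $\xi$ in which some copy occurs exactly once has mean zero. Hence $T$ has mean $\Delta$ and
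\[
\Var T=\frac4M\,\bar x^{\mathsf T}\Sigma\bar x+\frac2{M(M-1)}\sum_{P,Q}\Sigma_{PQ}^2
\le\frac{16\Delta\|S\|_{\mathrm F}}M+\frac{64\|S\|_{\mathrm F}^2}{M^2}.
\]
By Chebyshev's inequality, thresholding at $\Gamma/2$ errs with probability at most $1/4$ once $M\ge C\|S\|_{\mathrm F}/\Gamma$.

\emph{The norm of $S$ for $k\le n/5$.} In the collective model, $\langle\widehat P\widehat Q\rangle=\Tr\rho PQ$. For snapshots it vanishes unless $P$ and $Q$ agree on their common support, and then it equals $3^j\Tr\rho PQ$, where $j$ is the size of that support. In both cases, symmetry among sites and axes gives
\[
\|S\|_{\mathrm F}^2=\sum_{w\le2k}c_w\|\rho\|_{(w)}^2
\]
with coefficients $c_w\ge0$ that do not depend on $\rho$. Lemma~\ref{lem:fourier}(a) with $\alpha=2/5$ gives $\|S\|_{\mathrm F}^2\le C\sum_wc_w$.

The sum $\sum_wc_w$ is the value of $\|S\|_{\mathrm F}^2$ at $\ket{0^n}$. Fix the supports of $P$ and $Q$ and sum over their letters. A site in exactly one support contributes a factor $1$. A site in both contributes $\sum_{a,a'}|\bra0\sigma_a\sigma_{a'}\ket0|^2=5$ in the collective model and $3\cdot3^2=27$ for snapshots. Thus $\sum_wc_w=V_b$.

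\emph{The norm of $S$ for all $k$.} For $t>0$, summing over strings of all weights gives
\[
\sum_{P,Q}t^{|P|+|Q|}|\langle\widehat P\widehat Q\rangle|^2=\Tr\Bigl[\rho^{\otimes2}\bigotimes_iO_i\Bigr].
\]
Here $O=1+2tW+t^2(3+2W)$ in the collective model and $O=1+2tW+27t^2$ for snapshots. Its triplet eigenvalue is $Z_t=1+2t+bt^2$. Its singlet eigenvalue is $1-6t-3t^2$ or $1-6t+27t^2$, and has modulus at most $Z_t$. In the first case this is the inequality $2(t-1)^2\ge0$. Therefore
\begin{equation}
\|S\|_{\mathrm F}^2\le Z_t^n\,t^{-2k}\binom nk^{-2}.
\label{eq:Z}
\end{equation}
If $k=n$, letting $t\to\infty$ gives $b^n=V_b$. Otherwise, draw $n$ independent pairs of bits with probabilities $(1,t,t,bt^2)/Z_t$ on $00,01,10,11$, choosing $t$ so that each bit has mean $p$. The probability that both bit strings have weight $k$ is $V_b$ divided by the right side of \eqref{eq:Z}.

The expected counts of the four pairs have the form $(n-2k+j,\,k-j,\,k-j,\,j)$. Round $j$ to a nearest integer. Each count $N$ then lies within $1/2$ of its mean $\bar N$, so $N\log(N/\bar N)\le1$. By the method of types \cite[Ch.~11]{CT}, these counts occur with probability at least $e^{-4}(n+1)^{-3}$. Hence $\|S\|_{\mathrm F}^2\le Cn^3V_b$.

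\emph{Amplification.} A majority over $C\log(2|\mathcal S_0|/\delta)$ blocks reduces each error to $\delta/(4|\mathcal S_0|)$. Snapshots can be reused for all candidates. In the collective model the majority tests are projective, and we apply them in sequence to the same copies. By Gao's union bound \cite{Gao}, the total failure probability is at most four times the sum of the individual errors.
\end{proof}

The improvement comes from cancellation between different probes, which bounds on individual estimates discard. The statistic is also inexpensive to evaluate: the inner product of two snapshot vectors is an elementary symmetric polynomial in $n$ single-site inner products.

\subsection{The time-reversal obstruction}

In the next lemma, labels specify which phases of a pure state are randomized. We write $\psi$ for the projector onto $\ket\psi$.

\begin{lemma}[Collision bound]\label{lem:collision}
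Let $\nu$ be a probability distribution on $\{0,1\}^n$. Assign to each $x$ in its support a finite set $\mathcal I(x)$ of labels with $|\mathcal I(x)|\equiv|x|\pmod2$. Put
\[
\ket{\psi_\phi}=\sum_x\sqrt{\nu(x)}\,e^{i\sum_{\ell\in\mathcal I(x)}\phi_\ell}\ket x,
\qquad
f_\ell=\sum_{x:\,\ell\in\mathcal I(x)}\nu(x).
\]
If $\Delta(g_0;\psi_\phi)\ge\Gamma$ for all phases $\phi$, then $\Mc\ge1/(6\|f\|_2)$.
\end{lemma}

\begin{proof}
Consider the mixtures
\[
\rho_+=\tfrac12(\psi_\phi+\widetilde\psi_\phi),\qquad
\rho_-=\tfrac12(\psi_\phi+g_0\widetilde\psi_\phi).
\]
With $A=\psi_\phi-g_0\psi_\phi$, we have $\rho_\pm-g_0\rho_\pm=\frac12(A\pm\widetilde A)$. By \eqref{eq:tr}, the mixture with sign $(-1)^k$ has discrepancy $\Delta(g_0;\psi_\phi)$ and the other has discrepancy zero. A valid test must therefore distinguish $\rho_+^{\otimes M}$ from $\rho_-^{\otimes M}$ when $\phi$ is uniform.

One fixed channel prepares these two states from, respectively,
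\[
\ket{\Psi_+^\phi}=\ket{\psi_\phi}^{\otimes M}\otimes\ket{\psi_{-\phi}}^{\otimes M},
\qquad
\ket{\Psi_-^\phi}=\ket{\psi_\phi}^{\otimes M}\otimes\bigl(U_{g_0}\ket{\psi_{-\phi}}\bigr)^{\otimes M}.
\]
For each output it tosses a fair coin, and takes either a copy from the first half or $\sigma_2^{\otimes n}$ applied to a copy from the second.

For a basis vector $\ket{x_1,\dots,x_M,y_1,\dots,y_M}$, let $q_\ell$ be the number of occurrences of label $\ell$ in the first half minus the number in the second. Averaging over $\phi$ removes all coherence between different vectors $q$. Let $K$ be the diagonal unitary with entries $(-1)^{\sum_\ell\max(-q_\ell,0)}$. It depends only on $q$, so the two averaged states are the images of $\Psi_+^0$ and $K\Psi_-^0K$ under the same dephasing channel.

If no label occurs in both halves, then $\sum_\ell\max(-q_\ell,0)$ counts all labels in the second half and has the parity of $\sum_a|y_a|$. On such basis vectors, $K\ket{\Psi_-^0}$ and $\ket{\Psi_+^0}$ have equal amplitudes. The remaining basis vectors have total probability $\epsilon\le M^2\|f\|_2^2$. The overlap is therefore at least $1-2\epsilon$, and the trace distance is at most $2\sqrt\epsilon\le2M\|f\|_2$. Error $1/3$ requires trace distance at least $1/3$.
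\end{proof}

The visibility of a coherence between $\ket{0^n}$ and a string of weight $j$ is governed by
\begin{equation}
\lambda_j=2^j\binom kj\Big/\binom nj=\prod_{i=0}^{j-1}\frac{2(k-i)}{n-i}.
\label{eq:lambda}
\end{equation}

\begin{theorem}[Lower bounds for arbitrary measurements]\label{thm:lower}
For all $1\le k\le n$ and $0<\Gamma\le10^{-3}$:
\begin{enumerate}
\item[(a)] $\Mc\ge\max\{1/2,\sqrt\kappa/6\}/\Gamma$.
\item[(b)] $\Mc\ge c\sqrt{V_5}/\Gamma$ if $\Gamma\le3^{-k}/2$.
\item[(c)] $\Mc\ge\frac13\binom nj^{1/2}$ for every odd $j\le k$ with $2\lambda_j\ge\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (a).} The first bound adapts the coin argument of \cite{Chen}. Let $\psi$ be the product state with every Bloch vector equal to $(1,0,1)/\sqrt2$, so that $\Delta(g_0;\psi)=2$. The mixture $\frac{1+a}2\psi+\frac{1-a}2g_0\psi$ has discrepancy $2a^2$, and its copies can be prepared from coin tosses of bias $a$. Take $2a^2=\Gamma$. The chi-square bound shows that $M$ such tosses are within total variation $\frac12\sqrt{e^{Ma^2}-1}$ of fair ones. This forces $M\ge1/(2\Gamma)$.

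For the second bound, let $\nu$ have independent bits of mean $t=\Gamma/k$, and let $\mathcal I(x)$ be the support of $x$. Then $\psi_\phi$ is a product state and
\[
\Delta(g_0;\psi_\phi)=2-2\bigl(1-8t(1-t)\bigr)^k\ge2(1-e^{-7\Gamma})\ge\Gamma .
\]
Lemma~\ref{lem:collision} applies with $\|f\|_2=t\sqrt n=\Gamma/\sqrt\kappa$.

\emph{Parts (b) and (c).} Let $\nu$ be supported on $0^n$ and strings of odd weight, with $\nu(0^n)\ge1/2$. Give each odd string its own label, and give $0^n$ none. Then
\[
\psi_\phi-g_0\psi_\phi=2\sqrt{\nu(0^n)}\sum_{x\text{ odd}}\sqrt{\nu(x)}\bigl(e^{i\phi_x}\ket x\bra{0^n}+e^{-i\phi_x}\ket{0^n}\bra x\bigr).
\]
For $|x|=j$, exactly $2^j\binom{n-j}{k-j}=\lambda_j\binom nk$ strings of weight $k$ have $\bra{0^n}P\ket x\ne0$. Half of these matrix elements are $\pm1$ and half are $\pm i$. Each $P$ connects $0^n$ to only one $x$. Hence, for all $\phi$,
\begin{equation}
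\Delta(g_0;\psi_\phi)=8\nu(0^n)\sum_{x\text{ odd}}\lambda_{|x|}\nu(x)\ge4\sum_{x\text{ odd}}\lambda_{|x|}\nu(x).
\label{eq:gap}
\end{equation}
Spreading mass $1/2$ uniformly over weight $j$ gives discrepancy $2\lambda_j$ and $\|f\|_2=\frac12\binom nj^{-1/2}$. This proves (c).

For (b), part (a) suffices if $V_5<2$, so assume $V_5\ge2$. The formula for $\E\binom Jj$ gives
\[
V':=\sum_{x\text{ odd}}\lambda_{|x|}^2=\tfrac12\E\bigl[5^J-(-3)^J\bigr]\ge\tfrac13(V_5-1)\ge\tfrac16V_5\ge\tfrac13 .
\]
The first inequality holds for each value of $J$. Set $\nu(x)=\Gamma\lambda_{|x|}/(4V')$ on odd strings. Since $\sum_x\lambda_{|x|}=3^k$, their total mass is at most $3/8$. The discrepancy is at least $\Gamma$ by \eqref{eq:gap}, and $\|f\|_2=\Gamma/(4\sqrt{V'})$. Lemma~\ref{lem:collision} gives $\Mc\ge\frac23\sqrt{V'}/\Gamma$.
\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:lower}(b) prove \eqref{eq:main}. In the units of \cite{Chen}, the best coefficient of $\gamma^{-1}$ is $\Theta(3^{-k}\sqrt{V_5})$ for $k\le n/5$, and it has this exponential rate for all $k$. Part (b) needs a small gap, but part (a) locates the first threshold at every admissible gap. The product $\Gamma\Mc$ stays bounded if and only if $k=O(\sqrt n)$, and in that range $\Mp$ and $\Mc$ are both $\Theta(1/\Gamma)$.

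\section{Pauli measurements beyond the first threshold}

At a fixed gap, Theorem~\ref{thm:upper} costs $e^{O(\kappa)}$ snapshots. A biased estimator reduces the exponent to $\kappa^{1/3}$, and no choice of Pauli axes or postprocessing reduces it further.

\begin{theorem}[Optimal exponent for Pauli measurements]\label{thm:pauli}
For $k\le n/6$ and $0<\Gamma\le10^{-3}$,
\[
c\bigl(L+\kappa^{1/3}L^{2/3}\bigr)\le\log\Mp\le C\bigl(L+\kappa^{1/3}L^{2/3}\bigr).
\]
The upper bound uses nonadaptive Pauli snapshots. The lower bound holds for all $k\le n$, even if the invisible state is promised to be exactly symmetric.
\end{theorem}

\begin{proof}
Fix a large absolute constant $C_0$. If $\kappa\le C_0L$, both bounds are of order $L$. They follow from Theorem~\ref{thm:upper} and the coin argument in Theorem~\ref{thm:lower}(a), whose null state is exactly symmetric. Assume from now on that $\kappa>C_0L$, and put $N=\kappa^{1/3}L^{2/3}$.

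\emph{Upper bound.} Apply Lemma~\ref{lem:fourier}(b) to $A=\rho-g\rho$. Since $k\ge\kappa$, its error is at most $\Gamma/10$. The integrand is a signed sum of eight polynomials
\[
H(\zeta)=\Tr[\zeta^\s\rho_1\otimes\rho_2],
\qquad\rho_1,\rho_2\in\{\rho,\,g\rho,\,\widetilde\rho,\,g\widetilde\rho\},
\]
each bounded by one on the unit disk. Applying $g$ or time reversal to a snapshot of $\rho$ gives a snapshot of the transformed state, taken in a rotated frame at each site. Two independent snapshots therefore give the unbiased estimator
\[
K(w)=\Tr[w^\s\widehat\rho_1\otimes\widehat\rho_2]=\prod_i(1-q+qx_i),
\qquad q=\frac{1-w}4,\quad x_i=9u_i\cdot u_i',
\]
of $H(w)$.

Summing $x_i$ and $x_i^2$ against the measurement operators $\frac1{36}(I+u_i\cdot\sigma)\otimes(I+u_i'\cdot\sigma)$ gives $W$ and $27I$, for any two frames. Thus $\E|K(w)|^2$ is the expectation in $\rho_1\otimes\rho_2$ of the $n$th tensor power of $|1-q+qW|^2+|q|^2(27-W^2)$. The eigenvalues of this operator are $1+26|q|^2$ and $|w|^2+18|q|^2$. Hence
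\begin{equation}
\E|K(w)|^2\le e^{2n|1-w|^2}\qquad(|w|\le1).
\label{eq:K}
\end{equation}

We use $K$ only on the arc $\mathcal A=\{e^{i\varphi}:|\varphi|\le r\}$ with $r=p(L/\kappa)^{1/3}\le p$, and extrapolate by Carleman's formula. Let $\Omega$ be analytic in the disk, with real part equal to the harmonic measure of $\mathcal A$. For $\zeta$ in the support of $\mu$, the Poisson kernel $\mathcal P_\zeta(w)=(1-|\zeta|^2)/|w-\zeta|^2$ is at least $2/(49p)$ on $\mathcal A$. Thus $\operatorname{Re}\Omega(\zeta)\ge r/(80p)$. For $\Lambda>0$, define
\[
\widehat H(\zeta)=e^{-\Lambda\Omega(\zeta)}\int_{-r}^{r}K(e^{i\varphi})\,e^{\Lambda\Omega(e^{i\varphi})}\,\mathcal P_\zeta(e^{i\varphi})\,\frac{d\varphi}{2\pi}.
\]
The bounded analytic function $He^{\Lambda\Omega}$ is the Poisson integral of its boundary values, and these have modulus at most one outside $\mathcal A$. Together with \eqref{eq:K} and Minkowski's inequality, this gives
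\[
|\E\widehat H(\zeta)-H(\zeta)|\le e^{-\Lambda r/(80p)},
\qquad
\bigl(\E|\widehat H(\zeta)|^2\bigr)^{1/2}\le e^{\Lambda+nr^2}.
\]
We have $Lp/r=nr^2=N$. Take $\Lambda$ to be a large constant multiple of $N$, integrate the eight estimators against $\mu$, and keep the real part. The result estimates $\Delta$ with bias at most $\Gamma/5$ and variance at most $e^{CN}$. Averaging $C\Gamma^{-2}e^{CN}$ independent pairs decides the test.

\emph{Lower bound.} Let $d=\lfloor N/40\rfloor$, $h=\sqrt{d/(8n)}\le1$ and $a=L/(2k)$. Then $a/h=L\sqrt{2/(\kappa d)}$, which is at most $1/4$ when $C_0$ is large.

No polynomial $Q$ of degree at most $d$ approximates $(1-t)^k$ within $\sqrt\Gamma$ on $[0,h]$. Indeed, such a polynomial would have $Q(0)\ge1/2$ and $|Q|\le2\sqrt\Gamma$ on $[a,h]$. The extremal growth of Chebyshev polynomials would give
\[
\frac12\le2\sqrt\Gamma\,\biggl(\frac{\sqrt h+\sqrt a}{\sqrt h-\sqrt a}\biggr)^{d}\le2\sqrt\Gamma\,e^{3d\sqrt{a/h}}.
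\]
Then $3d\sqrt{a/h}\ge L/2-\log4\ge L/4$, which rearranges to $d\ge N/35$, a contradiction. By the duality between best approximation and moment matching (see \cite{WY}), there are probability measures $\nu,\nu'$ on $[0,h]$ with equal moments through order $d$ and
\[
\eta:=\int(1-t)^k\,d(\nu'-\nu)\ge2\sqrt\Gamma .
\]

Let $\varrho_t$ be the qubit state with Bloch vector $(1-t)(1,1,1)/\sqrt3$, and put $\omega_\nu=\int\varrho_t^{\otimes n}\,d\nu(t)$. Define
\[
\rho_0=\tfrac12(\omega_\nu+g_0\omega_\nu),\qquad
\rho_1=\tfrac12(\omega_{\nu'}+g_0\omega_\nu).
\]
The state $\rho_0$ is exactly symmetric, whereas $\Delta(g_0;\rho_1)=\frac12\eta^2\bigl(1-(-1/3)^k\bigr)\ge\Gamma$.

On $\varrho_t^{\otimes n}$, any adaptive choice of Pauli axes produces independent signs of mean $(1-t)/\sqrt3$. Their likelihood ratio relative to $t=0$ is $\prod_i(1+t\ell_i)$, where at $t=0$ the $\ell_i$ are independent with mean zero and variance $1/2$. Expand this product into orthogonal terms. Those of degree at most $d$ cancel between $\nu$ and $\nu'$. By Cauchy--Schwarz, the squared $L^1$ distance between the outcome laws of $\omega_\nu$ and $\omega_{\nu'}$ is at most
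\[
\sum_{j>d}\binom nj\Bigl(\frac{h^2}2\Bigr)^j\le\sum_{j>d}\Bigl(\frac e{16}\Bigr)^j\le4^{-d}.
\]
Replacing one copy of $\rho_0$ by $\rho_1$ therefore changes any acceptance probability by at most $2^{-d}/4$. Replacing the copies one at a time gives $\Mp\ge2^d$.
\end{proof}

The same snapshots serve a whole dictionary at the usual extra factor $C\log(2|\mathcal S_0|/\delta)$. At fixed $\Gamma$, Pauli measurements have polynomial cost exactly when $k=O(\sqrt n\log^{3/2}n)$.

\section{Fixed gaps and the threshold at half weight}\label{sec:half}

Entangled measurements on single copies remain polynomial far beyond that range. Below half weight, matrix elements between product vectors control the probe seminorm, and global Clifford shadows estimate all of those matrix elements together.

\subsection{Control by product matrix elements}

\begin{lemma}\label{lem:product}
Let $n\ge2$, $0<q\le1/4$, $z=1-4q$ and $\tau=q/(19\log n)$. Let $\omega\succeq0$ act on $n$ qubits, with $\Tr\omega\le1$ and $\bra\pi\omega\ket\pi\le\eta$ for all unit product vectors $\ket\pi$. Then $\Tr[z^\s\omega\otimes\omega]\le(e\eta)^\tau$.
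\end{lemma}

\begin{proof}
For Hermitian $A$ on $\ell$ qubits, let $f(A)$ be the real vector with entries $(1-q)^{(\ell-|P|)/2}q^{|P|/2}\Tr PA$. By \eqref{eq:gen}, $f(A)\cdot f(A')=\Tr[z^\s A\otimes A']$.

For $\omega\succeq0$, put $f_0=f(\Tr_1\omega)$ and $f_a=f(\Tr_1[\sigma_a\omega])$ for $a=1,2,3$, where $\sigma_a$ acts on the first qubit. Then
\[
|f(\omega)|^2=(1-q)|f_0|^2+q\sum_{a=1}^3|f_a|^2,
\qquad
\sum_{a=1}^3|f_a|^2\le|f_0|^2 .
\]
The inequality holds because $W\preceq I$ and $z^\s\succeq0$ on the remaining sites. Measuring the first qubit along a unit vector $u$ leaves unnormalized states with vectors $f_\pm=\frac12(f_0\pm\sum_au_af_a)$. We claim that some $u$ satisfies
\begin{equation}
|f_+|^{1+\tau}+|f_-|^{1+\tau}\ge e^{-\tau/n}|f(\omega)|^{1+\tau}.
\label{eq:step}
\end{equation}

The case $f_0=0$ is trivial, so rescale to $|f_0|=1$. Write $f_a=m_af_0+h_a$ with $h_a\perp f_0$, and set $h(v)=\sum_av_ah_a$. Put
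\[
\epsilon_1=\sum_a|h_a|^2,\qquad\epsilon_2=1-\sum_a|f_a|^2\ge0,\qquad\epsilon=1-|m|^2=\epsilon_1+\epsilon_2,
\]
so that $|f(\omega)|^2=1-q\epsilon_2$. If $\epsilon_1=0$, take $u$ parallel to $m$. Otherwise, choose a unit $w$ with $|h(w)|^2\ge\epsilon_1/3$ and $h(w)\cdot h(m)\ge0$, and take $u$ in the direction of $v=m+\sqrt\epsilon\,w$. This vector has $|v|^2\le2$, $|h(v)|^2\ge\epsilon\epsilon_1/3$ and $|v-m|^2=\epsilon$. In either case, $x=u\cdot m$ and $y=|h(u)|$ satisfy
\[
y^2\ge\epsilon\epsilon_1/6,\qquad1-x^2\le2\epsilon,\qquad x^2+y^2\le1 .
\]
Since $4|f_\pm|^2=(1\pm x)^2+y^2$, we have $(|f_+|+|f_-|)^2=1+\chi$, where $\chi\in[0,1]$ solves $\chi(\chi+1-x^2-y^2)=y^2$. Thus $\chi(\chi+2\epsilon)\ge\epsilon\epsilon_1/6$. Treating $\chi\ge\epsilon$ and $\chi<\epsilon$ separately gives $\chi\ge\epsilon_1/18$.

The weights $t_\pm=|f_\pm|/\sqrt{1+\chi}$ sum to one and differ by $x/(1+\chi)$. Hence
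\[
\min t_\pm\le2t_+t_-\le\tfrac12(1-x^2+2\chi)\le\epsilon+\chi\le\epsilon_2+19\chi .
\]
Gibbs' inequality against the distribution $(n,1)/(n+1)$ bounds their entropy $\mathsf H$ by $(\min t_\pm)\log n+1/n$. Jensen's inequality gives $t_+^{1+\tau}+t_-^{1+\tau}\ge e^{-\tau\mathsf H}$. Therefore
\[
\log\bigl(|f_+|^{1+\tau}+|f_-|^{1+\tau}\bigr)+\frac\tau n
\ge\frac\chi4-\frac q{19}(\epsilon_2+19\chi)
\ge-\frac{q\epsilon_2}2
\ge\frac{1+\tau}2\log(1-q\epsilon_2),
\]
which proves \eqref{eq:step}.

Apply \eqref{eq:step} to each qubit in turn, on every branch. On zero qubits $f$ is the scalar itself, so we obtain an orthonormal basis of product vectors with
\[
e^{-\tau}|f(\omega)|^{1+\tau}\le\sum_\pi\bra\pi\omega\ket\pi^{1+\tau}\le\eta^\tau .
\]
Finally, $|f(\omega)|\le1$ and $\tau\le1$ give $|f(\omega)|^2\le|f(\omega)|^{1+\tau}$.
\end{proof}

\begin{proposition}[Stability of the probe seminorm]\label{prop:stability}
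Let $p\le\alpha<1/2$, $\tau=p(1-2\alpha)/(38\log n)$ and $0<\eta\le1$. If two states satisfy $|\bra\pi(\rho-\rho')\ket{\pi'}|\le\eta^3$ for all unit product vectors $\ket\pi,\ket{\pi'}$, then $\|\rho-\rho'\|_{(k)}\le C_\alpha\eta^{\tau/4}$.
\end{proposition}

\begin{proof}
Put $A=\rho-\rho'$ and $\omega=(\rho+\rho')/2$. Start with $R=I$. While some unit product vector has $\bra\pi R\omega R^\dagger\ket\pi>\eta$, replace $R$ by $(I-\ket\pi\bra\pi)R$. Each step lowers $\Tr R\omega R^\dagger$ by more than $\eta$, so there are at most $1/\eta$ steps. Let $\ket{\pi_t}$ be the vectors used. Telescoping gives $T:=I-R=\sum_t\ket{w_t}\bra{\pi_t}$ with $\|w_t\|\le1$. The hypothesis then yields $\|TAT^\dagger\|_1\le\eta$.

Now $A=TAT^\dagger+RA+TAR^\dagger$. Lemma~\ref{lem:fourier}(a) bounds the seminorm of the first term by $C_\alpha\eta$. Up to signs and adjoints, the others consist of four operators $R\varrho B^\dagger$ with $\varrho\in\{\rho,\rho'\}$ and $\|B\|_{\mathrm{op}}\le2$. Apply Lemma~\ref{lem:fourier}(a) with $E=R\varrho^{1/2}$ and $F=B\varrho^{1/2}$, and use $\varrho\preceq2\omega$. With $f$ as in the preceding proof and $q=p(1-2\alpha)/2$,
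\[
\|R\varrho B^\dagger\|_{(k)}^2\le C_\alpha\,f(R\omega R^\dagger)\cdot f(B\varrho B^\dagger)\le4C_\alpha|f(R\omega R^\dagger)|\le4C_\alpha(e\eta)^{\tau/2}.
\]
The last step is Lemma~\ref{lem:product}, which applies because the process has stopped.
\end{proof}

\subsection{Polynomial and superpolynomial regimes}

\begin{theorem}[The half-weight threshold]\label{thm:half}
Let $0<\alpha<1/2$ and $0<\Gamma\le10^{-3}$.
\begin{enumerate}
\item[(a)] Suppose $k\le\alpha n$. From $n^{C_\alpha L/p}\log(2/\delta)$ global Clifford snapshots one can find a state $\rho'$ such that, with probability at least $1-\delta$,
\[
\sup_{g\in G_n}\bigl|\sqrt{\Delta(g;\rho')}-\sqrt{\Delta(g;\rho)}\bigr|<\tfrac12\sqrt\Gamma .
\]
Moreover, $\Mc\le(4k)^{C_\alpha L}$, using only single-copy measurements.
\item[(b)] If $k=\lfloor\alpha n\rfloor$, with $\alpha$ and $\Gamma$ fixed, then
\[
\max\Bigl\{\frac12,\ \frac L{2\log(1/(2\alpha))}-1\Bigr\}\le\liminf_{n\to\infty}\frac{\log\Mc}{\log n}\le\limsup_{n\to\infty}\frac{\log\Mc}{\log n}\le C_\alpha L .
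\]
\item[(c)] If $k\ge n/2$, then $\Mc\ge\exp(c\sqrt n\log n)$. If $k\ge(1/2+\epsilon)n$ with $\epsilon>0$, then $\Mc\ge2^{\epsilon n/2}/6$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (a).} We use the following result of \cite{HKP}: $O(\varepsilon^{-2}\log(N/\delta))$ global Clifford snapshots estimate $N$ fixed observables of Hilbert--Schmidt norm at most one to accuracy $\varepsilon$, with probability $1-\delta$.

The unit product vectors have an $\eta^3/8$-net of size $(Cn/\eta^3)^{4n}$. Estimate every $\bra\pi\rho\ket{\pi'}$ on the net to accuracy $\eta^3/4$, and output any state $\rho'$ that matches the estimates to that accuracy. When the estimates are correct, such a state exists and satisfies the hypothesis of Proposition~\ref{prop:stability}. Choosing $\eta=n^{-C_\alpha L/p}$ gives $\|\rho-\rho'\|_{(k)}\le\sqrt\Gamma/5$ at the stated cost. The uniform bound follows because $G_n$ preserves the seminorm.

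This also proves the bound on $\Mc$ when $k\ge n/4$. For $k<n/4$, let $B$ be a uniform set of $4k$ sites. Then
\[
\Delta(g;\rho)=\E_B\|\rho_B-(g\rho)_B\|_{(k)}^2,
\]
where the seminorm is taken on $4k$ qubits. Each term is at most $C$ by Lemma~\ref{lem:fourier}(a). Sample $C\Gamma^{-2}$ sets. For each, learn both marginals to seminorm accuracy $c\Gamma$ with failure probability $c\Gamma^2$, using the procedure above with $p=\alpha=1/4$. The empirical average is within $\Gamma/3$ of $\Delta$ with probability at least $2/3$. The total cost is $(4k)^{CL}$.

\emph{Part (b).} The upper bound is part (a), and the exponent $1/2$ is Theorem~\ref{thm:lower}(a). If $2\alpha<\Gamma$, the other term in the maximum is negative. Otherwise, let $j$ be the largest odd integer with $(2\alpha)^j\ge\Gamma$, so that $j\ge L/\log(1/(2\alpha))-2$. By \eqref{eq:lambda}, $\lambda_j\to(2\alpha)^j$. For large $n$, Theorem~\ref{thm:lower}(c) gives $\Mc\ge c_jn^{j/2}$.

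\emph{Part (c).} If $k\ge n/2$, the $i$th factor in \eqref{eq:lambda} is at least $1-2i/n$ for $i\le n/2$. Thus $\lambda_j\ge1-j^2/n\ge3/4$ for $j\le\sqrt n/2$. Apply Theorem~\ref{thm:lower}(c) with the largest odd such $j$; bounded $n$ is covered by Theorem~\ref{thm:lower}(a). If $k\ge(1/2+\epsilon)n$, every factor with $i\le\epsilon n$ is at least one. Use the largest odd $j\le\epsilon n$ and $\binom nj\ge2^j$. If there is no such $j$, the claim is trivial.
\end{proof}

The threshold has a direct meaning in \eqref{eq:lambda}. Each additional excitation multiplies the visibility of a coherence by about $2k/n$, while it multiplies the number of hiding places by about $n$. Below half weight, a fixed gap admits only boundedly many excitations. At half weight the damping disappears.

\section{Conclusion}

For complete fixed-weight probes, the cost of locality in symmetry discovery is set by the overlap of two probe supports. The optimal inverse-gap coefficient is $3^{-k}\sqrt{\E5^J}$, up to constants for $k\le n/5$ and up to a polynomial factor otherwise. For $k=O(\sqrt n)$, the statistic of \cite{Chen} already attains the best possible single-candidate rate. Beyond that scale every measurement pays more. At linear weight below $n/2$ and fixed normalized gap, global Clifford measurements have polynomial cost and Pauli measurements do not.

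Several questions remain. The time-reversal argument uses the common weight of the probes, so it does not apply to the family of all weights up to $k$. The constant in the exponent of Theorem~\ref{thm:half}(b) is undetermined, and the reconstruction in Theorem~\ref{thm:half}(a) is not known to be computationally efficient. Our lower bounds use one candidate, which leaves open the exact joint dependence on weight and dictionary size.

\end{document}
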